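Claude

*Autonomous unpublished manuscript*

# A NECESSARY AND SUFFICIENT VERIFICATION THEOREM FOR COMBINED STOCHASTIC AND IMPULSE CONTROL WITHOUT A FIXED COST

**Abstract**

When interventions carry no fixed cost, the quasi-variational Hamilton-Jacobi-Bellman (HJB) inequality need not determine the value function. We give a necessary and sufficient condition for a continuous viscosity supersolution, satisfying a boundary condition and a local uniformity condition, to be the value function. The diffusion may be degenerate. Its coefficients are Lipschitz, and locally bounded uniformly in the control. Costs are nonnegative, and each impulse must differ from a rigid motion with constant cost by at most a multiple of its own cost (to first order, and for cheap impulses to second order). This allows translations with any nonnegative state-independent cost. For bounded discounted problems on $\mathbf R^n$ we obtain existence and uniqueness. For general continuous impulse maps and profits of either sign we prove a sufficient condition.

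## 1. Introduction

Consider a firm that holds a randomly fluctuating stock in several warehouses. It adjusts production continuously and may also move goods at times of its choice. Some transfers are free, some have a proportional cost, and some cost the square root of the quantity moved. Given a guess $\phi$ for the maximal expected profit $\Phi$, how can we decide whether it is right?

The usual test is the quasi-variational inequality
$$\max\Big\{\sup_\alpha\,(L^\alpha\phi-\rho\phi+f),\ \mathcal M\phi-\phi\Big\}=0, \tag{1.1}$$
where $\mathcal M$ is the intervention operator. In this example $\mathcal M\phi\ge\phi$ for every continuous $\phi$, so every supersolution solves (1.1). The verification theorem of Brekke and Øksendal [BØ] permits zero costs. However, it requires a Dynkin formula for $\phi$, and it assumes that the strategy which intervenes outside $D=\{\phi>\mathcal M\phi\}$ has no premature accumulation of interventions. Here $D$ is empty, and that assumption fails even for $\phi=\Phi$.

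Our aim is to replace these two hypotheses by a condition that is necessary as well as sufficient. The idea is to take a second order superjet of $\phi$, carry it along a chain of impulses that loses almost nothing, and test the HJB inequality at the end of the chain. Theorem 3.1 shows that a condition of this kind characterizes $\Phi$ when the costs are nonnegative and the impulses satisfy (2.5) and (2.6) below. No fixed cost, strict supersolution, ellipticity or comparison principle for (1.1) is assumed. Without (2.5) the criterion can fail in both directions (Remark 4.3), but the theorem still gives a sufficient condition. An optimal impulse control need not exist in this generality, and we construct $\varepsilon$-optimal ones.

The viscosity theory of (1.1) is developed in [I], [ØS] and [Se], where uniqueness rests on a fixed cost or a strict supersolution. Belak, Christensen and Seifried [BCS] prove a verification theorem for impulse control that needs only continuity, assuming a comparison principle. Christensen [C] characterizes the value as the least element of a set of superharmonic functions; his test for a given candidate requires an admissible strategy along which equality holds. Ma and Yong [MY] treat regular, singular and impulse control in one inequality.

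Free moves are known to destroy uniqueness. For a class of singular problems with state constraints, Atar, Budhiraja and Williams [ABW] determine exactly when the usual equation has a unique solution. Our criterion remains exact when free moves make (1.1) non-unique. Its closest predecessors known to us concern special models. Aleksanyan [A] singles out the minimal solution of a two-mode switching system for the Laplacian, with free loops, by one additional equation. Lasry and Lions [LL] study free motion along a vector field. We do not treat state constraints or jump noise, and (2.5) does not cover all the models in [A] and [LL].

Several tools are borrowed. The smoothing in Lemma 3.2 combines Krylov's shaking of the coefficients [K] with a logarithmic penalty of the kind used in [CD]. Approximation by smooth supersolutions goes back to [FV]. The construction from below is in the spirit of the stochastic Perron method [BS]. Following optimal switches from a maximum point is the device of [IK], and second derivatives are compared across an optimal impulse in [GW].

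## 2. Combined stochastic control

Let $S\subset\mathbf R^n$ be open. Fix nonempty open sets $S_1\subset S_2\subset\cdots$ with union $S$, and numbers $r_j\in(0,1]$ such that the closed ball $\overline B(x,r_j)$ lies in $S_{j+1}$ for all $x\in S_j$. The two main cases are bounded sets $S_j$, and $S=S_j=\mathbf R^n$.

Between interventions the state satisfies
$$dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dB_t. \tag{2.1}$$
Here $B$ is a Brownian motion on a filtered probability space satisfying the usual conditions, which may be chosen as part of the control. The process $u$ is progressively measurable, with values in a nonempty Borel set $U$. The profit rate is $f(x,\alpha)$ and the discount rate is $\rho\ge0$. An impulse $\zeta$ from a nonempty Borel set $Z$ moves the state from $x\in S$ to $\gamma(x,\zeta)\in\mathbf R^n$ and yields the profit $K(x,\zeta)$.

All these functions are Borel, and we assume throughout:

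* $b$ and $\sigma$ are Lipschitz in $x\in\mathbf R^n$, uniformly in $\alpha\in U$;
* $b,\sigma,f$ are bounded on each $S_j\times U$;
* $f$ is uniformly continuous in $x\in S_j$, uniformly in $\alpha$;
* $\gamma$ and $K$ are continuous in $x$.

A *combined control* $w$ consists of $u$, stopping times $0=\tau_0\le\tau_1\le\tau_2\le\cdots\le\infty$, and $\mathcal F_{\tau_i}$-measurable impulses $\zeta_i$, $i\ge1$. Simultaneous interventions are carried out in order. We write $\xi_i$ for the state just before the $i$-th one. The system stops when it leaves $S$.

We sometimes have to stop between two simultaneous interventions. A *moment* is therefore a pair $\theta=(\tau,\nu)$, where $\tau$ is a stopping time and $\nu\ge0$ is a random integer with $\tau_\nu\le\tau\le\tau_{\nu+1}$. Moments are ordered componentwise. Let $X_\theta$ be the state at time $\tau$ after $\nu$ interventions, and put
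$$R_\theta=\int_0^\tau e^{-\rho t}f(X_t,u_t)\,dt+\sum_{i=1}^{\nu}e^{-\rho\tau_i}K(\xi_i,\zeta_i). \tag{2.2}$$
Let $\theta_j=(T_j,N_j)$ be the first moment at which the time equals $j$ or the state is outside $S_j$.

**DEFINITION 2.1.** A combined control is *admissible* at $x\in S$ if, for each $j$, the moment $\theta_j$ is a.s. reached after finitely many interventions, and $E^x\sum_{i\le N_j}K^+(\xi_i,\zeta_i)<\infty$.

Given a Borel bequest function $g$ on $\mathbf R^n$, the performance and the value function are
$$J^w(x)=\limsup_{j\to\infty}E^x\big[R_{\theta_j}+e^{-\rho T_j}g(X_{\theta_j})\big], \tag{2.3}$$
$$\Phi(x)=\sup\{J^w(x):\ w\text{ admissible at }x\}. \tag{2.4}$$
An expectation is read as $-\infty$ if the negative part is not integrable. Theorem 3.1 uses (2.3) only through condition (3.7). It therefore applies equally to other conventions for the terminal payment, such as that of [BØ].

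For the exact criterion we assume that the *cost* $k=-K$ is nonnegative, and we impose two further conditions. The first is that there are constants $C_j$ and a Borel family of orthogonal matrices $Q(x,\zeta)$ such that
$$|\gamma(x+e,\zeta)-\gamma(x,\zeta)-Q(x,\zeta)e|+|k(x+e,\zeta)-k(x,\zeta)|\le C_j\,k(x,\zeta)\,|e| \tag{2.5}$$
for $x\in S_j$, $\zeta\in Z$ and $|e|\le r_j$.

The second concerns cheap impulses only. There are $\kappa_j\in(0,\infty]$ such that, if $x\in S_j$ and $k(x,\zeta)<\kappa_j$, then $\gamma(\cdot,\zeta)$ and $k(\cdot,\zeta)$ are differentiable at $x$, and for $|e|\le r_j$
$$\begin{aligned}&|\gamma(x+e,\zeta)-\gamma(x,\zeta)-D_x\gamma(x,\zeta)e|\\&\quad+|k(x+e,\zeta)-k(x,\zeta)-D_xk(x,\zeta)\cdot e|\le C_j\,k(x,\zeta)\,|e|^2.\end{aligned} \tag{2.6}$$

**REMARK 2.2.** Conditions (2.5) and (2.6) hold for each of the following families of impulses, and for finite unions of them.

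1. $\gamma(x,\zeta)=Q_\zeta x+a_\zeta$ with $Q_\zeta$ orthogonal, and $k=c(\zeta)$ for any Borel function $c\ge0$. Here $C_j=0$ and $\kappa_j=\infty$.
2. $\gamma(x,\zeta)=x+G(x)\zeta$ and $k=c(x)|\zeta|^s$, where $0<s\le1$, $G$ and $c>0$ are $C^2$, and $Z$ and the $S_j$ are bounded.
3. $\gamma$ and $k$ are Lipschitz in $x$, uniformly in $\zeta$, and $\inf k>0$. Here (2.6) is vacuous for $\kappa_j=\inf k$.

## 3. Necessary and sufficient HJB inequalities

We begin with notation. Put
$$L^\alpha=b(x,\alpha)\cdot D+\tfrac12\operatorname{tr}\big(\sigma\sigma^T(x,\alpha)D^2\big),\qquad \mathcal M\phi(x)=\sup_{\zeta\in Z}\{\phi(\gamma(x,\zeta))+K(x,\zeta)\}.$$
Fix a continuous function $\phi:\mathbf R^n\to\mathbf R$. The *superjet* $J^+\phi(x)$ consists of the pairs $(p,A)$, with $A$ symmetric, such that
$$\phi(x+e)\le\phi(x)+p\cdot e+\tfrac12Ae\cdot e+o(|e|^2).$$
The *subjet* $J^-\phi(x)$ is defined by the reverse inequality. For $x\in S$, the *loss* of an impulse and the Hamiltonian are
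$$\ell(x,\zeta)=\phi(x)-\phi(\gamma(x,\zeta))-K(x,\zeta), \tag{3.1}$$
$$H(x,p,A)=\sup_{\alpha\in U}\Big\{b(x,\alpha)\cdot p+\tfrac12\operatorname{tr}(\sigma\sigma^T(x,\alpha)A)+f(x,\alpha)\Big\}-\rho\phi(x). \tag{3.2}$$
Note that $H$ is Lipschitz in $(p,A)$, uniformly for $x\in S_j$.

A *chain* $\pi$ from $x\in S$ is a finite, possibly empty, sequence of impulses $\zeta_1,\dots,\zeta_N$ such that the points $x_0=x$, $x_{i+1}=\gamma(x_i,\zeta_{i+1})$ lie in $S$ for $i<N$. Its endpoint is $y_\pi=x_N$. Its loss $\ell(\pi)$ and cost $k(\pi)$ are the sums of the losses and costs of its steps.

The next two notions are used for general $\gamma$ and $K$. A *trap* is a nonempty compact set $\Gamma\subset S$ such that $\operatorname{dist}(y_{\pi_i},\Gamma)\to0$ whenever $\pi_i$ are chains from one point of $\Gamma$ with $\ell(\pi_i)\to0$. A point $x\in S$ is a *waiting point* if at least one of the following holds:

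(i) $H(y,\cdot,\cdot)\ge0$ on $J^+\phi(y)$ for all $y$ near $x$;

(ii) $H(x,p,A)\ge0$ for some $(p,A)\in J^-\phi(x)$;

(iii) for some control without interventions started at $x$, and some stopping time $\tau$ with $P(\tau>0)>0$, the process $e^{-\rho t}\phi(X_t)+\int_0^te^{-\rho s}f(X_s,u_s)\,ds$ stopped at $\tau$ is a martingale.

The last two notions are used under (2.5). Let $Q_\pi=Q(x_{N-1},\zeta_N)\cdots Q(x_0,\zeta_1)$, with $Q_\pi=I$ for the empty chain, and put
$$\widehat H(x,p,A)=\inf_{\varepsilon>0}\ \sup\big\{H(y_\pi,Q_\pi p,Q_\pi AQ_\pi^T):\ \pi\text{ from }x,\ y_\pi\in S,\ \ell(\pi)<\varepsilon\big\}. \tag{3.3}$$
Let $D^*$ be the set of $x\in S$ such that all chains from $x$ of sufficiently small loss end in one $S_j$, and $k(\pi)\to0$ as $\ell(\pi)\to0$. This set takes the place of $D=\{\phi>\mathcal M\phi\}$.

**THEOREM 3.1 (Verification without a fixed cost).** *Let $\phi:\mathbf R^n\to\mathbf R$ be continuous, and put*
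$$E_j=S_j\cup\{\gamma(x,\zeta):x\in S_j,\ \ell(x,\zeta)<1\}.$$
*Suppose that*

(3.4) *for each $j$, $\phi$ is bounded and uniformly continuous on the $1$-neighbourhood of $E_j$ (which is automatic if $E_j$ is bounded);*

(3.5) *$H(x,p,A)\le0$ for all $x\in S$ and $(p,A)\in J^-\phi(x)$;*

(3.6) *$\phi\ge\mathcal M\phi$ on $S$;*

(3.7) *for all $x\in S$ and all admissible $w$, the right side of (2.3) is unchanged when $g$ is replaced by $\phi$.*

**a)** *Then $\phi\ge\Phi$ on $S$.*

**b)** *If the $S_j$ are bounded and every trap contains a waiting point, then $\phi=\Phi$ on $S$.*

**c)** *Suppose that $k\ge0$ and that (2.5), (2.6) hold. Then $\phi=\Phi$ on $S$ if and only if the following condition holds.*

(3.8) *For all $j$ and $\eta\in(0,1)$ there is $\delta>0$ with this property: if $x\in S_j$, $(p,A)\in J^+\phi(x)$ and $|p|+|A|\le1/\eta$, then there are chains $\pi$ from $x$ of arbitrarily small loss, each satisfying one of*
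$$\text{(A)}\ \ y_\pi\notin S_j,\qquad\text{(B)}\ \ k(\pi)\ge\delta,\qquad\text{(C)}\ \ H(y_\pi,Q_\pi p,Q_\pi AQ_\pi^T)\ge-\eta.$$

*Sufficiency does not require (2.6). If $C_j=0$ and $\kappa_j=\infty$ for all $j$, the equivalence remains true with (B) deleted.*

**d)** *Under the assumptions of c), if the $S_j$ are bounded, then $\phi=\Phi$ on $S$ if and only if*
$$\widehat H(x,p,A)\ge0\quad\text{for all }x\in D^*,\ (p,A)\in J^+\phi(x). \tag{3.9}$$

Condition (3.7) is the boundary condition. For example, it holds if $\rho>0$, $S$ is bounded, $g$ is continuous and $\phi=g$ outside $S$. It also holds if $\rho>0$, $S_j=\mathbf R^n$ and $\phi,g$ are bounded.

The proof uses a smoothing lemma. Let $\bar b,\bar\sigma$ be bounded on $\mathbf R^n\times U$ and Lipschitz in $x$. Let $F$ be bounded and uniformly continuous in $x$. Both continuity properties are to be uniform in $\alpha$. Let $\bar L^\alpha$ be the corresponding generator, and for $\lambda>0$ put
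$$P_t^\alpha V(x)=E^x\Big[\int_0^te^{-\lambda s}F(X_s,\alpha)\,ds+e^{-\lambda t}V(X_t)\Big],$$
where $X$ has coefficients $\bar b(\cdot,\alpha),\bar\sigma(\cdot,\alpha)$.

**LEMMA 3.2.** *Let $V$ be bounded and lower semicontinuous, with $V\ge P_t^\alpha V$ for all $t,\alpha$. For each $\varepsilon>0$ there is a smooth function $\psi$, bounded together with each of its derivatives, such that*
$$\inf_{\overline B(x,\varepsilon)}V-\varepsilon\le\psi(x)\le V(x)+\varepsilon, \tag{3.10}$$
$$\bar L^\alpha\psi-\lambda\psi+F(\cdot,\alpha)\le\varepsilon\quad\text{for all }\alpha. \tag{3.11}$$
*If $k\ge0$ satisfies (2.5) and $j$ is given, we can choose $\psi$ and $\beta\in(0,1)$ so that also*
$$\psi(\gamma(x,\zeta))\le\psi(x)+(1-\beta)k(x,\zeta) \tag{3.12}$$
*for every $(x,\zeta)\in S_j\times Z$ such that $V(\gamma(y,\zeta))\le V(y)+k(y,\zeta)$ for all $y\in S\cap\overline B(x,\varepsilon)$.*

*Proof.* For $\eta,a>0$ put $\langle z\rangle=(a^2+|z|^2)^{1/2}$ and $q(z)=2\eta\log(\langle z\rangle/a)$. Then
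$$q\ge0,\qquad |Dq|\le2\eta/\langle z\rangle,\qquad|D^2q|\le2\eta/\langle z\rangle^2.$$
For $|e|\le a$ define
$$W_e(x)=\min_y\{V(y)+q(x-y-e)\}=W_0(x-e).$$
Taking $y=x$ gives $W_e\le V+\eta$. Since $V$ is bounded, every minimizer satisfies $|x-y|\le r$, where $r=r(\eta,a)\to0$ as $a\to0$ for fixed $\eta$. In particular $W_e(x)\ge\inf_{\overline B(x,r)}V$. Below, $C$ denotes constants independent of $\eta,a,e,x,\alpha,\zeta$.

Fix $x$ and a minimizer $y$. Run $X$ from $x$ and $X'$ from $y$, with the same constant control and the same Brownian motion. We have $|X-X'|\le2\langle X-X'-e\rangle$. By the Lipschitz condition, the Itô drift of $q(X-X'-e)$ is therefore at most $C\eta$. Also $E|X_s-X'_s|\le Cr$ for $s\le1$. Let $\omega$ be a concave modulus of continuity for $F$. From $W_e(X_t)\le V(X'_t)+q(X_t-X'_t-e)$ we get, for $t\le1$,
$$P_t^\alpha W_e(x)\le P_t^\alpha V(y)+q(x-y-e)+t\,(C\eta+\omega(Cr))\le W_e(x)+t\,(C\eta+\omega(Cr)).$$
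Let $\psi_0$ be the average of $W_e$ over $e$, for a smooth radial probability density supported in $\overline B(0,a)$. Averaging the last inequality and letting $t\to0$ gives
$$\bar L^\alpha\psi_0-\lambda\psi_0+F\le C\eta+\omega(Cr).$$

Now let $(x,\zeta)$ be as in the last assertion, and assume $r\le\varepsilon\wedge r_j$. Write $Q=Q(x,\zeta)$ and $z=x-y-e$. By (2.5),
$$\gamma(x,\zeta)-\gamma(y,\zeta)-Qe=Qz+d,\qquad |d|\le2C_jk(x,\zeta)\langle z\rangle.$$
Hence $q(Qz+d)\le q(z)+4C_j\eta\,k(x,\zeta)$. Using $\gamma(y,\zeta)$ as a competitor in the minimum, we find
$$W_{Qe}(\gamma(x,\zeta))\le V(y)+k(y,\zeta)+q(Qz+d)\le W_e(x)+(1+Cr+C\eta)\,k(x,\zeta).$$
The density is radial, so the same inequality holds with $\psi_0$ on both sides.

Put $\psi=(1-2\beta)\psi_0$. Choose first $\beta$, then $\eta$, then $a$ small, with $Cr+C\eta\le\beta$. Then (3.10)–(3.12) hold. □

*Proof of Theorem 3.1.* By (3.6), all losses are nonnegative.

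**Step 1: Localization.** Fix $j$. By (3.4) there is a bounded uniformly continuous function $\bar\phi$ on $\mathbf R^n$ that equals $\phi$ on $E_{j+3}$. Choose a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $S_{j+1}$ and to $0$ outside $S_{j+2}$. The *localized system* has the data
$$\bar b=\chi^2b,\qquad\bar\sigma=\chi\sigma,\qquad\bar f=\chi^2(f-\rho\bar\phi)+\rho\bar\phi.$$
It agrees with the original system on $S_{j+1}$. Put $\lambda=\rho+1$ and $F=\bar f+\bar\phi$. For smooth $\psi$,
$$\sup_\alpha\{\bar L^\alpha\psi-\lambda\psi+F\}=\chi^2H(\cdot,D\psi,D^2\psi)+\lambda(\bar\phi-\psi), \tag{3.13}$$
where the first term on the right is zero wherever $\chi=0$.

By (3.5) and (3.13), $\bar\phi$ is a viscosity supersolution of $\lambda V-\bar L^\alpha V-F=0$ on $\mathbf R^n$ for each $\alpha$. We use the following standard fact: for data as in Lemma 3.2, a bounded uniformly continuous supersolution $V$ of this linear equation satisfies $V\ge P_t^\alpha V$. Indeed, $P_t^\alpha V$ is the viscosity solution of the associated Cauchy problem, and comparison holds for that problem ([L]; [Ph, Ch. 4]). Thus $\bar\phi\ge P_t^\alpha\bar\phi$.

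Lemma 3.2 now gives smooth functions $\psi\to\bar\phi$, uniformly, with $\bar L^\alpha\psi-\rho\psi+\bar f\le o(1)$. By Itô's formula, $e^{-\rho t}\bar\phi(X_t)+\int_0^te^{-\rho s}\bar f\,ds$ is a supermartingale between interventions, for every control of the localized system.

**Step 2: Proof of a).** For an admissible control and a moment $\theta=(\tau,\nu)$, put
$$Y_\theta=R_\theta+e^{-\rho\tau}\phi(X_\theta).$$
We claim that
$$E\,Y_{\theta'}\le E\,Y_\theta\le\phi(x)\qquad\text{if }\theta\le\theta'\le\theta_j. \tag{3.14}$$

We may assume $x\in S_j$. Let $M_t$ be the sum of $\phi(x)$, the integral $\int_0^te^{-\rho s}f\,ds$, and the increments of $e^{-\rho s}\phi(X_s)$ over the diffusion pieces in $[0,t]$. Then
$$Y_\theta=M_\tau-\sum_{i\le\nu}e^{-\rho\tau_i}\ell(\xi_i,\zeta_i).$$
By Step 1, $M$ stopped at $\tau_i\wedge T_j$ is a bounded continuous supermartingale. So (3.14) holds for the truncated moments $\theta^{(i)}=(\tau\wedge\tau_i,\nu\wedge(i-1))$ and $\theta'^{(i)}$.

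To remove the truncation, put $\Xi=C+\sum_{i\le N_j}K^+(\xi_i,\zeta_i)$, with $C$ large. This variable is integrable. The functions $f$ and $\phi$ are bounded on $\overline{S_j}$, and (3.6) controls an intervention that leaves $S_j$. Hence $Y\le\Xi$ at all moments up to $\theta_j$, and
$$Y_{\theta'}\le Y_{\theta'^{(i)}}+\Xi\,1_{\{N_j\ge i\}}.$$
Using the reverse Fatou lemma for the last inequality, we obtain
$$E\,Y_{\theta'}\le\liminf_iE\,Y_{\theta'^{(i)}}\le\limsup_iE\,Y_{\theta^{(i)}}\le E\,Y_\theta.$$
Comparison with the moment $(0,0)$ completes the proof of (3.14). By (3.7),
$$J^w(x)=\inf_jE\,Y_{\theta_j}\le\phi(x). \tag{3.15}$$

**Step 3: Construction of controls.** Return to the localized system for a fixed $j$. Let $h$ be Lipschitz with values in $[0,1]$, equal to $1$ on $S_j$ and to $0$ outside $S_{j+1}$. Put
$$I_\zeta V(x)=K(x,\zeta)+V(\gamma(x,\zeta))$$
on the open set $\{x\in S_{j+3}:\ell(x,\zeta)<1\}$, and $I_\zeta V=-\infty$ elsewhere.

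Let $\mathcal A$ be the set of functions obtained from $\bar\phi-h$ by finitely many operations of the forms
$$V\mapsto V\vee P_t^\alpha V,\qquad V\mapsto V\vee I_\zeta V.$$
These functions are lower semicontinuous and lie between $\bar\phi-h$ and $\bar\phi$. The operations preserve order and never decrease a function, so $\mathcal A$ is directed upwards. By the Lindelöf property, $V_\infty=\sup\mathcal A$ is the limit of an increasing sequence in $\mathcal A$. Monotone convergence gives
$$\bar\phi-h\le V_\infty\le\bar\phi,\qquad V_\infty\ge P_t^\alpha V_\infty,\qquad V_\infty\ge I_\zeta V_\infty. \tag{3.16}$$

We show that *if $V_\infty=\bar\phi$ for every $j$, then $\phi=\Phi$ on $S$.*

Each $V\in\mathcal A$ determines a finite plan. Read its operations from the outermost inwards. At each one, take the corresponding action if it gives the strictly larger value at the current state, and otherwise skip it. The action is either to use $\alpha$ for a time $t$ or to apply $\zeta$. If $\theta=(\tau,\nu)$ is the final moment of the plan, the Markov property gives
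$$V(x)=E^x\Big[\int_0^\tau e^{-\lambda t}F\,dt+\sum_{i\le\nu}e^{-\lambda\tau_i}K(\xi_i,\zeta_i)+e^{-\lambda\tau}(\bar\phi-h)(X_\theta)\Big].$$

Define $\bar Y$ like $Y$, using the localized data and $\bar\phi$. Let $\theta\wedge s$ be the last moment of the plan whose time is at most $s$. By Fubini's theorem,
$$\int_0^\infty e^{-s}\,\bar Y_{\theta\wedge s}\,ds=\int_0^\tau e^{-\lambda t}F\,dt+\sum_{i\le\nu}e^{-\lambda\tau_i}K(\xi_i,\zeta_i)+e^{-\lambda\tau}\bar\phi(X_\theta). \tag{3.17}$$
As in Step 2, $E\bar Y$ is nonincreasing along the plan. Therefore
$$(\bar\phi-V)(x)\ge e^{-j}\big(\bar\phi(x)-E\bar Y_{\theta\wedge j}\big)+e^{-\lambda j}P(\tau\le j,\ X_\theta\in S_j). \tag{3.18}$$

Fix $x\in S$ and $\varepsilon>0$, and put $\theta_0=(0,0)$. Suppose that a control has been constructed up to $\theta_{j-1}$. From then on, follow the plan of some $V\in\mathcal A$ until $\theta_j$. If the plan ends earlier, use a constant control without interventions until $\theta_j$. This last piece changes $Y$ by at most a constant depending on $j$, and its probability is bounded by (3.18). Thus
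$$E\,Y_{\theta_{j-1}}-E\,Y_{\theta_j}\le C\,E\big[(\bar\phi-V)(X_{\theta_{j-1}})\big],$$
where $C$ depends on $j$ but not on $V$. Since $V_\infty=\bar\phi$, we can choose $V$ to make the right side at most $\varepsilon2^{-j}$.

The resulting control is admissible, because each stage has a bounded number of interventions with bounded profits. By (3.15), $J^w(x)\ge\phi(x)-\varepsilon$.

In Steps 4 and 5 we therefore fix $j$, suppose that
$$m:=\sup(\bar\phi-V_\infty)>0,$$
and seek a contradiction. Note that $\bar\phi-V_\infty$ vanishes outside $S_{j+1}$.

**Step 4: Proof of b).** The upper semicontinuous function $\bar\phi-V_\infty$ equals $m$ on a nonempty compact set $\Gamma\subset S_{j+1}$. Let $\pi$ be a chain from a point of $\Gamma$, with $\ell(\pi)<m\wedge1$. By (3.16) and induction along the chain, it stays in $S_{j+1}$ and
$$(\bar\phi-V_\infty)(y_\pi)\ge m-\ell(\pi).$$
So $\Gamma$ is a trap, and it contains a waiting point $x$.

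In case (i), apply Lemma 3.2 to $V_\infty$. For fixed $a>0$, let $x_\varepsilon$ maximize $\bar\phi-\psi-a|\cdot-x|^2$. By (3.10), $\sup(\bar\phi-\psi)\le m+o(1)$ as $\varepsilon\to0$, while $(\bar\phi-\psi)(x)\ge m-\varepsilon$. Hence $x_\varepsilon\to x$. For small $\varepsilon$, (3.11) and (3.13) give
$$0\le H\big(x_\varepsilon,D\psi(x_\varepsilon)+2a(x_\varepsilon-x),D^2\psi(x_\varepsilon)+2aI\big)\le\varepsilon-\lambda(m-\varepsilon)+Ca.$$
This is false for small $a$ and $\varepsilon$.

In case (ii), $V_\infty\ge\bar\phi-m$ with equality at $x$, so $(p,A)\in J^-V_\infty(x)$. For $a>0$, take a smooth minorant $\psi$ of $V_\infty$, bounded with bounded derivatives, that touches it at $x$ with derivatives $(p,A-aI)$. Then $\psi(x)\ge P_t^\alpha\psi(x)$. By (3.13), $H(x,p,A-aI)+\lambda m\le0$. Letting $a\to0$ gives a contradiction.

In case (iii), we may take $\tau$ bounded and no later than the exit from $S_{j+1}$. The functions given by Lemma 3.2 converge boundedly and pointwise to $V_\infty$. So Itô's formula gives
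$$V_\infty(x)\ge E\Big[\int_0^\tau e^{-\lambda t}F\,dt+e^{-\lambda\tau}V_\infty(X_\tau)\Big].$$
By the martingale property and the identity (3.17), $\bar\phi$ satisfies this relation with equality. Subtracting gives $m\le mE[e^{-\lambda\tau}]<m$. This proves b).

**Step 5: Sufficiency in c) and d).** We first note that

(3.19) $\ell(\cdot,\zeta)\wedge1$ is uniformly continuous on each $S_i$, uniformly in $\zeta$.

Indeed, if $x\in S_i$ and $\ell(x,\zeta)<1$, then $k(x,\zeta)\le1+2\sup_{E_i}|\phi|$. Now apply (2.5) and (3.4).

Apply Lemma 3.2 to $V_\infty$, with index $j+2$ and a small $\varepsilon\le m/4$. Put $\Theta=\bar\phi-\psi$ and $m'=\sup\Theta$. By (3.10), (3.11), (3.13) and (3.16),
$$m'\ge\tfrac34m,\qquad\Theta\le\tfrac m4\ \text{ outside }S_{j+1},\qquad H(\cdot,D\psi,D^2\psi)\le\tfrac m4-\lambda\Theta\ \text{ on }S_{j+1}. \tag{3.20}$$
By (3.16) and (3.19), for small $\varepsilon$ the inequality (3.12) holds whenever $x\in S_{j+2}$ and $\ell(x,\zeta)\le\frac12$. Induction along a chain then shows the following. If $\Theta(x)>m/2$ and $\pi$ is a chain from $x$ with $\ell(\pi)<\frac m4\wedge\frac12$, then $\pi$ stays in $S_{j+1}$ and
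$$m'\ge\Theta(y_\pi)\ge\Theta(x)-\ell(\pi)+\beta k(\pi). \tag{3.21}$$

A free impulse can change the Hessian of $\psi$, so an arbitrary maximum point of $\Theta$ will not do. We choose near-maximum points at which the Laplacian of $\psi$ is least. Put
$$\mu=\lim_{s\downarrow0}\ \inf\{\Delta\psi(x):\Theta(x)\ge m'-s\}.$$
Choose $x_i'$ and $s_i\downarrow0$ with $\Theta(x_i')\ge m'-s_i^2$ and $\Delta\psi(x_i')\to\mu$. Let $x_i$ maximize $\Theta-s_i|\cdot-x_i'|^2$. Then $|x_i-x_i'|^2\le s_i$. Hence $\Theta(x_i)\to m'$ and $\Delta\psi(x_i)\to\mu$. For large $i$ we have $x_i\in S_{j+1}$, and there are
$$(p_i,A_i)\in J^+\phi(x_i),\qquad(p_i,A_i)=(D\psi(x_i),D^2\psi(x_i))+o(1).$$
Fix $\eta<\frac m2\wedge1$ with $|p_i|+|A_i|\le1/\eta$.

Suppose that (3.8) holds, and apply it with index $j+1$. We obtain chains $\pi_i$ from $x_i$ with $\ell(\pi_i)\to0$, each satisfying (A), (B) or (C). By (3.21), for large $i$ they stay in $S_{j+1}$, and $k(\pi_i)\to0$. So (C) holds for large $i$.

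Suppose instead that the $S_j$ are bounded and (3.9) holds. Then $\mu$ is attained at a maximum point $x$ of $\Theta$, and we take $x_i=x$ and $(p_i,A_i)=(D\psi(x),D^2\psi(x))$. By (3.21), $x\in D^*$. So (3.9) provides chains with the same properties.

In both cases write $y_i=y_{\pi_i}$ and $Q_i=Q_{\pi_i}$. By (3.21), $\Theta(y_i)\to m'$, and so $\liminf\Delta\psi(y_i)\ge\mu$. Consider
$$d_i(z)=\psi(x_i+z)-\psi(y_i+Q_iz).$$
We have $d_i(0)=\ell(\pi_i)-k(\pi_i)+\Theta(y_i)-\Theta(x_i)\to0$.

Apply the impulses of $\pi_i$ to the starting point $x_i+z$, where $|z|\le r$ and $r>0$ is small and independent of $i$. By (2.5), the new chain stays within $|z|\exp(C_{j+1}k(\pi_i))\le2r$ of the old one for large $i$. It ends at $y_i+Q_iz+O(k(\pi_i))$ and costs at most $2k(\pi_i)$. It lies in $S_{j+2}$, and by (3.19) each of its steps has loss at most $\frac12$. Summing (3.12) along it gives
$$d_i(z)\ge-O(k(\pi_i))\qquad\text{for }|z|\le r.$$

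The $d_i$ are bounded in $C^3$. Every subsequential limit $d$ in $C^2_{\rm loc}$ satisfies $d\ge0=d(0)$ near $0$, and $\Delta d(0)\le0$ by the choice of $\mu$. Hence $Dd(0)=0$ and $D^2d(0)=0$. It follows that
$$(D\psi(y_i),D^2\psi(y_i))=(Q_ip_i,Q_iA_iQ_i^T)+o(1).$$
Now (C) and (3.20) give $-\eta\le\frac m4-\lambda m'\le-\frac m2$, a contradiction.

**Step 6: Necessity in c) and d).** Fix $j$ and $\eta$, and write $C=C_j$. We shall choose $\delta\le\kappa_j$ with $C\delta\le\frac12$, depending only on $j$, $\eta$ and the data. If $C=0$ and $\kappa_j=\infty$, we take $\delta=\infty$ and read $C\delta$ as $0$.

Suppose that the property in (3.8) fails for this $\delta$. Then there are $x_0\in S_j$, $(p,A)\in J^+\phi(x_0)$ with $|p|+|A|\le1/\eta$, and $\varepsilon\in(0,1)$, such that every chain from $x_0$ with loss less than $\varepsilon$ satisfies
$$y_\pi\in S_j,\qquad k(\pi)<\delta,\qquad H(y_\pi,Q_\pi p,Q_\pi AQ_\pi^T)<-\eta. \tag{3.22}$$
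Call these chains *short*. Initial segments of short chains are short. We prove that $\Phi(x_0)<\phi(x_0)$.

*Transport of the jet.* Along a short chain $x_0,x_1,\dots$, let $k_i,Q_i,G_i,v_i$ be the values of $k,Q,D_x\gamma,D_xk$ at $(x_i,\zeta_{i+1})$. Put $s_i=k_0+\dots+k_{i-1}$. By (2.5), both $|G_i-Q_i|$ and $|v_i|$ are at most $Ck_i\le\frac12$. In particular $|G_i^{-1}|\le2$. Starting from $(p_0,A_0)=(p,A)$, define
$$G_i^Tp_{i+1}=p_i+v_i,\qquad A_{i+1}=Q_iA_iQ_i^T,$$
$$q_i(z)=\phi(x_0)+s_i+p_i\cdot(z-x_i)+\tfrac12A_i(z-x_i)\cdot(z-x_i).$$
Then $|p_{i+1}-Q_ip_i|\le2Ck_i(1+|p_i|)$. The discrete Gronwall inequality gives a constant $c_1$, depending only on $\eta$, with
$$|p_i|\le c_1,\qquad|p_i-Q_{i-1}\cdots Q_0\,p|\le c_1C\delta. \tag{3.23}$$

Let $z=x_i+e$ with $|e|\le r_j$, and write $z'=\gamma(z,\zeta_{i+1})=x_{i+1}+e'$. Then $|e'-Q_ie|\le Ck_i|e|$, and
$$\begin{aligned}q_{i+1}(z')-q_i(z)-k(z,\zeta_{i+1})={}&\big[k_i+v_i\cdot e-k(z,\zeta_{i+1})\big]+p_{i+1}\cdot(e'-G_ie)\\&+\tfrac12\big[A_{i+1}e'\cdot e'-A_{i+1}Q_ie\cdot Q_ie\big].\end{aligned}$$
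Using (2.6) and enlarging $c_1$, we obtain
$$|q_{i+1}(z')-q_i(z)-k(z,\zeta_{i+1})|+\big||e'|^2-|e|^2\big|\le c_1Ck_i|e'|^2. \tag{3.24}$$

Let $c_2$ be a Lipschitz constant of $H$ in $(p,A)$ on $S_{j+1}$. Fix $a\in(0,\frac14]$ with $9c_2a\le\eta/4$. Our last requirement on $\delta$ is $c_1C\delta\le a$. Put
$$\underline q_i(z)=q_i(z)+(a+c_1Cs_i)|z-x_i|^2,\qquad\overline q_i(z)=q_i(z)+(4a-c_1Cs_i)|z-x_i|^2.$$
By (3.24),
$$\underline q_{i+1}(z')\ge\underline q_i(z)+k(z,\zeta_{i+1}),\qquad\overline q_{i+1}(z')\le\overline q_i(z)+k(z,\zeta_{i+1}). \tag{3.25}$$

*Three estimates.* Choose $r>0$ with $4r\le r_j$ and $\phi\le\underline q_0$ on $\overline B(x_0,4r)$. For $R\le r_j$, the image of $\overline B(x_i,R)$ under $\gamma(\cdot,\zeta_{i+1})$ contains $\overline B(x_{i+1},(1-Ck_i)R)$. Indeed, for $|y|\le(1-Ck_i)R$, the map $e\mapsto e+Q_i^T(y-e')$ sends $\overline B(0,R)$ into itself, and Brouwer's theorem applies.

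Since $\prod_i(1-Ck_i)\ge\frac12$, induction with (3.6) and the first inequality in (3.25) gives
$$\phi(z)\le\underline q_i(z)\le\overline q_i(z)-a|z-x_i|^2\qquad\text{for }|z-x_i|\le2r. \tag{3.26}$$

By (3.22), (3.23) and the choice of $a$, we have $H(\cdot,D\overline q_i,D^2\overline q_i)\le-3\eta/4$ at $x_i$. For bounded jets, $H$ is uniformly continuous on $S_{j+1}$. After decreasing $r$, independently of the chain, and using $\overline q_i\ge\phi$, we get
$$L^\alpha\overline q_i-\rho\overline q_i+f(\cdot,\alpha)\le-\eta/2\quad\text{on }\overline B(x_i,r),\ \text{for all }\alpha. \tag{3.27}$$

The number $\overline q_i(x_i)-\phi(x_i)$ is the loss of the first $i$ steps. Suppose that a further impulse $\zeta$ at $x_i$ brings the total loss to at least $\varepsilon$. By (3.4), (3.19) and (3.23), after one more uniform decrease of $r$,
$$\overline q_i(z)-\phi(z)+\ell(z,\zeta)\ge\varepsilon/2\quad\text{for }z\in\overline B(x_i,r). \tag{3.28}$$

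*Every control loses a fixed amount.* Let $w$ be admissible at $x_0$. Apply its impulses also to $x_0$ without any diffusion. This gives a random chain $x_0,x_1,\dots$, in which $x_i$ and $\overline q_i$ are $\mathcal F_{\tau_i}$-measurable. Let $\theta=(\tau,\nu)$ be the first moment at which

1. this chain ceases to be short, or else
2. the state is at distance at least $r$ from the current point of the chain, or else
3. the time equals $1$.

Before $\theta$ the state is in $S_{j+1}$, so $\theta\le\theta_{j+1}$ and $\nu<\infty$ a.s.

Define $Y'$ like $Y$, with the current $\overline q_i$ in place of $\phi$. In case 1, let $Y'$ keep the value it had just before the last intervention. By (3.25), $Y'$ does not increase at interventions. By Itô's formula and (3.27),
$$E\,Y'_{\theta^{(i)}}\le\phi(x_0)-\tfrac\eta2e^{-\rho}E[\tau\wedge\tau_i].$$

While the chain is short, the state up to $\theta$ is within $2r$ of its current point. So (3.26) and (3.28) give $Y\le Y'$ up to $\theta$. They also show that $Y'_\theta-Y_\theta$ is at least $e^{-\rho}\varepsilon/2$ in case 1 and at least $e^{-\rho}ar^2$ in case 2. In case 3 we have $\tau=1$. By (3.14) and (3.15),
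$$J^w(x_0)\le E\,Y_{\theta^{(i)}}\le\phi(x_0)-e^{-\rho}\min\{\varepsilon/2,\ ar^2,\ \eta/2\}\,P(\nu<i).$$
Let $i\to\infty$. The resulting bound does not depend on $w$, so $\Phi(x_0)<\phi(x_0)$. This proves c).

Finally, (3.8) implies (3.9). If $x\in D^*$ and $j$ is large, chains from $x$ of small loss satisfy neither (A) nor (B), and $\eta$ can be taken arbitrarily small. This proves d). □

## 4. Uniqueness and examples

**COROLLARY 4.1.** *Let $S=S_j=\mathbf R^n$, so that $b,\sigma,f$ are bounded, and let $\rho>0$ and $g=0$. Suppose that $k\ge0$ and that (2.5), (2.6) hold. Then $\Phi$ is the unique bounded uniformly continuous function satisfying (3.5), (3.6) and (3.8). It is a uniform limit of smooth functions satisfying (3.5) and (3.6).*

*In particular, let $\gamma(x,\zeta)=Q_\zeta x+a_\zeta$ with $Q_\zeta$ orthogonal, and let $k=c(\zeta)$ for any Borel function $c\ge0$. Then $\Phi$ is the unique bounded uniformly continuous $\phi$ such that, at every $x\in\mathbf R^n$,*
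$$\phi(x)\ge\mathcal M\phi(x),\qquad H(x,\cdot,\cdot)\le0\ \text{ on }J^-\phi(x),\qquad\widehat H(x,\cdot,\cdot)\ge0\ \text{ on }J^+\phi(x). \tag{4.1}$$

*Proof.* Conditions (3.4) and (3.7) hold for every bounded uniformly continuous function. By Theorem 3.1 c), it suffices to show that $\Phi$ is such a function and satisfies (3.5) and (3.6).

Repeat the construction of $V_\infty$ in Step 3 with the original coefficients, $F=f$ and $\lambda=\rho$. Allow all impulses at all points, and start from the constant $-\|f\|_\infty/\rho$. Since $K\le0$, we have $|V_\infty|\le\|f\|_\infty/\rho$. Following a plan and then using a constant control shows that $V_\infty\le\Phi$.

Let $\psi$ be given by Lemma 3.2 for $V_\infty$. Then $\psi+\varepsilon/\rho$ satisfies (3.4)–(3.7), so Theorem 3.1 a) gives
$$\Phi\le\psi+\varepsilon/\rho\le V_\infty+\varepsilon+\varepsilon/\rho\le\Phi+\varepsilon+\varepsilon/\rho.$$
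Uniform continuity, (3.5) and (3.6) are preserved under uniform limits. In the particular case, (A) is impossible and (B) may be deleted, so (3.8) becomes the last condition in (4.1). □

For example, let $X$ be a one-dimensional Brownian motion with free jumps of size $\pm1$. Every sufficiently large constant solves (1.1). In contrast, (4.1) says that $\phi$ is $1$-periodic and solves
$$\tfrac12\phi''(x)-\rho\phi(x)+\sup_{i\in\mathbf Z}f(x+i)=0.$$

**REMARK 4.2.** With a fixed cost, (3.8) reduces to the usual requirement that $H\ge0$ on superjets at points of $D$. Indeed, take $\delta=\inf k$. Outside $D$, alternative (B) holds for single impulses. In $D$, only the empty chain has arbitrarily small loss.

Under our standing assumptions, the local hypotheses of [BØ, Theorem 3.1] imply those of part b). The Dynkin formula and the differential inequality assumed there give (3.5). Now start the feedback strategy of [BØ] in a trap. If it waits with positive probability, the starting point is a waiting point of type (iii). Otherwise it applies an impulse of zero loss, which leads to a point of the same trap. In a trap without waiting points, all its interventions would therefore occur at time zero. The non-accumulation hypothesis of [BØ] excludes this.

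**REMARK 4.3.** Neither half of (2.5) can simply be omitted from part c). In both examples $S=(-1,1)$, $S_j=\{|x|<j/(j+1)\}$ and $g=\phi$.

*Without the bound on $k$, sufficiency fails.* Let $dX_t=dt$, $\rho=1$, $\gamma(x)=-x$, $Q=-1$, $k(x)=2|x|$ and $f=\phi=-2x^+$. Then $H(x,p,A)=p$, and (3.4)–(3.7) hold. Alternative (C) holds for the empty chain if $x<0$, and for one impulse of zero loss if $x\ge0$. So (3.8) holds. But the function $-1-x$ also satisfies (3.4)–(3.7). By part a), $\Phi(0)\le-1<\phi(0)$.

*Without the bound on $\gamma$, necessity fails.* Let $dX_t=dB_t$, $\rho=0$, $\gamma(x)=2x$, $k=0$, $f=-1$ and $\phi=0$. From $x\ne0$ one can leave $S$ at once, and from $0$ after an arbitrarily short wait. So $\Phi=\phi$. But every chain from $0$ stays at $0$ and is free, while $H(0,0,0)=-1$. Thus (3.8) fails.
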